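# Linear programs on which the two-phase method with Dantzig's rule is slow from every infeasible tableau

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A$ be a real $m\times n$ matrix, $b$ a column and $c$ a row. The *program* $(A,b,c)$ consists of two dual problems.

Problem I: Minimize $xb$ subject to $x\ge 0$ and $c+xA\ge 0$.

Problem II: Minimize the *cost* $f=cz$ subject to $z\ge0$ and $y=b-Az\ge 0$.

Write $y=(y_1,\dots,y_m)$ and $z=(y_{m+1},\dots,y_{m+n})$. Whenever the equations of II can be solved for $m$ of the variables, we obtain a tableau, or *representation*,

$$y_k=a_{k0}-\sum_j a_{kj}y_j,\qquad f=v+\sum_j a_{0j}y_j. \tag{1}$$

Here the $y_k$ are the *row variables* and the $y_j$ the *column variables*. The $a_{k0}$ form the *left margin*, the $a_{0j}$ form the *top margin*, and the $a_{kj}$ are the *inner entries*. Representations with the same row variables are identified. A representation is *feasible* if its left margin is nonnegative, and *resolvent* if both margins are. A program is *nondegenerate* if every feasible representation has a positive left margin.

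Rockafellar's algorithm [11] searches for a resolvent representation. Its Phase 0 disposes of unrestricted variables and equations, and leaves a program of the kind above. Phase 2 works on feasible representations. It chooses a column whose top entry is most negative (Dantzig's rule), chooses the row by the minimum ratio test, pivots, and repeats.

If the first representation is infeasible, Phase 1 precedes this. An auxiliary column is adjoined. One pivot in that column makes the left margin nonnegative except in the pivot row, which now expresses the auxiliary variable. This row takes the place of the top margin in the choice of columns. As soon as the chosen column can raise the auxiliary variable to zero, the pivot is taken in the auxiliary row and the auxiliary variable is discarded.

Three choices are left to the user.

- Any representation may serve as the start [11, Remark 1].
- The auxiliary column may be chosen in more than one way [11, Remark 4].
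- Problem I may be taken as primal, by applying the algorithm to the *transposed* program $(-A^T,c^T,b^T)$.

This paper determines how little these choices can achieve in the worst case, even when they are made with full knowledge of the solution. By a *run* we mean any execution of Phases 1 and 2, with any real auxiliary column that permits the first pivot and with any resolution of ties. Let $p(S)$ be the least number of pivots in a terminating run from the representation $S$, with II as primal. A program is *self-dual* if it equals its transpose.

**THEOREM 1.** *For each $r\ge1$ there is a self-dual program with $2r+4$ rows and columns, having feasible representations $S_0,S_1,\dots,S_{2^r-1}$ such that*

(a) *$p(S_t)=t$ for each $t$;*

(b) *$p(S)\ge 2^r$ for every other representation $S$, and in particular for every infeasible one.*

*Its coefficients are rational, with a number of digits polynomial in $r$.*

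The program has more than $4^r$ representations. Whichever problem is taken as primal, exactly $t+1$ of them permit termination within $t$ pivots, for each $t<2^r$. No smaller count is possible in a program that has a feasible $S$ with $p(S)\ge t$, because the last $t+1$ representations of a shortest run from $S$ are themselves legitimate starts.

The first exponential lower bound for Dantzig's rule is due to Klee and Minty [8]. Their cube is slow from most of its vertices, but this concerns only feasible starts and one of the two problems. Later work has widened the class of pivot rules while keeping a prescribed initial vertex. Disser and Mosis [6] treat every mixture of three classical rules. Black [3] treats every projection in the shadow rule and every norm in the steepest edge rule. Black and Xue [4] make all coherent paths from the minimum to the maximum long. On the choice of start, Parker et al. [9] show by example that a warm start sharing most of the optimal basis can cost more work than a cold one.

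We know of no earlier lower bound that is uniform over the infeasible starts. There are exponentially many of these, some only one pivot from the solution, and each gives a continuum of Phase 1 problems as the auxiliary column varies.

With the degeneracy procedure of [11], no set of row variables recurs, so there are at most $\binom{m+n+1}{m}$ pivots. For fixed $m$ this has order $n^m$. That order cannot be improved, even for the best infeasible start.

**THEOREM 2.** *Let $m\ge1$, $n\ge4m$ and $q=\lfloor n/(2m)\rfloor$. There is a solvable program with $m$ rows and $n$ columns in which, with* II *as primal, $p(S)\ge q^m$ for every infeasible $S$ and for some feasible $S$. For $1\le t<q^m$, at most $2^{m+1}t$ representations have $p(S)\le t$.*

From a prescribed feasible start, monotone paths of quadratic length are known for $m=2$ [10], and the examples of [2] give paths of order $n^{m/2}$ for even $m$.

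Finally, any nondegenerate program can be enlarged so that a useful start must already contain a good solution.

**THEOREM 3.** *From a rational program $L$ with $m$ rows and $n$ columns, a rational $\tau$ and an integer $r\ge1$, one can write down a program $L^*$ with $m+r$ rows and $n+r$ columns whose variables include those of $L$. This takes no pivoting, and time polynomial in $r$ and the length of the data.*

*Suppose that $L$ is nondegenerate and has a minimum cost less than $\tau$. If a representation $S^*$ of $L^*$ has $p(S^*)<2^{r-1}$, with* II *as primal, then the variables of $L$ that are row variables in $S^*$ define a feasible representation of $L$ of cost at most $\tau$.*

All three theorems concern Dantzig's rule and depend on the scaling of the variables. Nothing is asserted about other rules. The proofs rest on a restriction that the last pivot of Phase 1 places on the resulting tableau. A projective transformation and a rescaling make all the favorable tableaux violate this restriction at once.

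**2. Representations that Phase 1 cannot produce.** Call a representation *barred* if each of its rows contains an inner entry greater than 1.

**LEMMA 1.** *Phase 1 never ends at a barred representation.*

*Proof.* Before the last pivot, let the auxiliary row be $y_*=a_{*0}-\sum_j a_{*j}y_j$, and let $k$ be the chosen column. Then $a_{*k}<0$ and $a_{*k}\le a_{*j}$ for all $j$. Solving for $y_k$ and putting $y_*=0$ gives a row whose inner entries are $a_{*j}/a_{*k}\le 1$. ∎

We shall identify feasible representations by counting. The positive components of any feasible vector include those of a basic feasible vector. Hence a program is nondegenerate exactly when every feasible vector has at least $m$ positive components. In that case the feasible representations correspond to the feasible vectors with exactly $m$. A Phase 2 pivot then leads to the only other feasible representation whose row variables are among the old ones and the variable of the chosen column. So Phase 2 is determined by the list of feasible representations and their top margins.

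To *weight* a variable $y_j$ by $K>0$ is to substitute $Ky_j$ for it. This multiplies its column, top entry included, by $K$ wherever it is a column variable. It divides its row by $K$ wherever it is a row variable. Feasibility is unaffected.

Call $K$ *large* for a program if $K>|a/a'|$ whenever each of $a,a'$ is either 1 or a nonzero entry, margins included, of some representation. By Cramer's rule, every entry is up to sign a quotient of two minors of the given tableau. For rational data, a large $K$ with polynomially many digits can therefore be written down in advance.

Call $(A,b,c)$ *regular* if it is nondegenerate, the feasible set of II is bounded, $b>0$ and $c>0$. To *tilt* it by $\mu>0$ is to replace it by $(A+\mu bc,\,b,\,c)$.

**LEMMA 2.** *A tilted regular program is nondegenerate, and $\mu cz<1$ on its feasible set. Its feasible representations have the same sets of row variables as before. The feasible representation* (1) *acquires the entries*

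$$\lambda a_{k0},\qquad \lambda a_{0j},\qquad a_{kj}+\mu\lambda a_{k0}a_{0j},\qquad\text{where }\lambda=1/(1+\mu v)>0. \tag{2}$$

*In particular, Phase 2 is unchanged, and a nonnegative column with a positive top entry becomes strictly positive.*

*Proof.* The new equations are $y=\theta b-Az$, where $\theta=1-\mu f$ and $f=cz$. If a feasible vector had $\theta\le0$, then $Az\le0$ and $z\ge0$. Boundedness would give $z=0$, and hence $\theta=1$, a contradiction. Thus $\theta>0$. Division by $\theta$ gives a feasible vector of the old program with the same positive components. This proves nondegeneracy, and shows that no new feasible representation appears.

Conversely, let (1) be feasible for the old program, so that $v\ge0$. The same eliminations in the new program give

$$y_k=\theta a_{k0}-\sum_j a_{kj}y_j,\qquad f=\theta v+\sum_j a_{0j}y_j .$$

From $\theta=1-\mu f$ we get $\theta=\lambda(1-\mu\sum_j a_{0j}y_j)$. Substitution yields (2). ∎

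We also need the Klee–Minty cube [8], [5, Chapter 4], traversed toward the origin. It has variables $\eta_i,\zeta_i$ for $i=1,\dots,r$, and cost $\phi=\phi_r$, where

$$\phi_0=0,\qquad \phi_i=2\phi_{i-1}+\zeta_i,\qquad \eta_i=5^{i-1}-4\phi_{i-1}-\zeta_i. \tag{3}$$

The next lemma is standard, and is proved here for completeness.

**LEMMA 3.** *The cube is regular, and its feasible representations can be numbered $Q_0,\dots,Q_{2^r-1}$ so that:*

(a) *$Q_0$ is resolvent, and Phase 2 passes from $Q_t$ to $Q_{t-1}$;*

(b) *only $Q_{2^r-1}$ has no positive top entry;*

(c) *$\zeta_r$ is a column variable exactly when $t<2^{r-1}$, and its column is then nonnegative with top entry 1.*

*Proof.* By (3), also $\phi_i=5^{i-1}-2\phi_{i-1}-\eta_i$. So if the first $i-1$ pairs are nonnegative, then $0\le\phi_{i-1}\le5^{i-2}$ and $0<\eta_i+\zeta_i\le 5^{i-1}$. Hence the cube is regular, and its feasible representations are the $2^r$ choices of one row variable from each pair.

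By the two formulas for $\phi_i$, the column variable of pair $i$ has top entry $(-1)^{\nu_i}2^{r-i}$. Here $\nu_i$ counts the column variables among $\eta_i,\dots,\eta_r$. Let $t$ be the sum of $2^{i-1}$ over those $i$ for which $\nu_i$ is odd. This numbers the representations bijectively.

Dantzig's rule takes the least $i$ with $\nu_i$ odd. The pivot reverses the parities of $\nu_1,\dots,\nu_i$, which subtracts 1 from $t$. This proves (a). Parts (b) and (c) follow from the formula for the top entries and from the fact that $\zeta_r$ occurs only in the last equation. ∎

Theorem 1 will follow from a general fact: all infeasible starts can be directed to any prescribed vertex of any regular program.

**THEOREM 4.** *Let $L$ be a regular program with $m$ rows and $n$ columns, and let $T$ be a feasible representation of it. There is a self-dual program $\hat L$ with $m+n+4$ rows and columns, together with an injection $S\mapsto\hat S$ from the feasible representations of $L$ to those of $\hat L$, such that*

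(a) *the runs from $\hat S$ are exactly the images of the runs from $S$;*

(b) *every terminating run from a representation not of the form $\hat S$ passes through $\hat T$.*

**3. Statement of constructions.** Steps 1.1–1.4 serve for Theorems 4 and 1, Steps 2.1–2.3 for Theorem 2, and Steps 3.1–3.2 for Theorem 3. Steps 1.1 and 2.1 use the deformed product idea of [8], [1]. Step 1.4 is the classical skew-symmetric combination of a program with its dual (compare [7]), with a coupling block added.

*Step 1.1.* Let $L=(A,b,c)$. Let $g(z)$ be the sum of the column variables of $T$, written as an affine function of $z$. Let $\beta$ exceed $cz$ for all feasible $z$. Introduce column variables $w_1,w_2,w_3$, write $W$ for their sum, and add the row

$$y_0=\beta+g(z)-cz-W. \tag{4}$$

Change the cost to $cz+W$. Call the result $L_1$.

*Step 1.2.* Tilt $L_1$ by some $\mu\ge2$ that makes all inner entries of its given representation positive. Call the result $L_2$.

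*Step 1.3.* Let $K$ be large for $L_2$. Weight each $w_h$ by $K$, and $y_0$ by $1/K$. Call the result $L_3=(A',b',c')$. Its column variables are $z'=(z,w_1,w_2,w_3)$, and $c'=(c,K,K,K)$.

*Step 1.4.* Add a vector $u$ of $m+1$ column variables, and the $n+3$ rows

$$\begin{aligned}
s_j&=c_j-2W+(A'^Tu)_j, && j=1,\dots,n,\\
s_{n+h}&=K+2(z_1+\dots+z_n)-2w_{h+1}+2w_{h-1}+(A'^Tu)_{n+h}, && h=1,2,3,
\end{aligned}\tag{5}$$

where subscripts of $w$ are taken modulo 3. Change the cost to $c'z'+b'^Tu$. This is $\hat L$. Its inner matrix has the form

$$\begin{pmatrix}G&-A'^T\\ A'&0\end{pmatrix}$$

with $G$ skew-symmetric, and both margins consist of the entries of $c'$ followed by those of $b'$. So $\hat L$ is self-dual.

*Step 2.1.* At each *level* $i=1,\dots,m-1$, list $2q$ affine functions of one variable: first the constants $1,\dots,q$, and then

$$\rho_d(\xi)=q\,3^{q-d}(d+1-\xi),\qquad d=0,\dots,q-1.$$

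At level $m$, list the constants $0,1,\dots,q$. Write each listed function as $\ell(\xi)=\alpha_\ell-\sigma_\ell\xi$. Then $0\le\sigma_\ell<R$, where $R=q3^q+1$. Give the function $\ell$ at level $i$ a variable $y_{i\ell}\ge0$, and impose

$$\sum_\ell y_{i\ell}+\sum_\ell\sigma_\ell\, y_{i-1,\ell}=R^{i-1},\qquad i=1,\dots,m. \tag{6}$$

The second sum is absent for $i=1$. The cost is $-\sum_{i,\ell}\alpha_\ell y_{i\ell}$.

*Step 2.2.* Solve (6) for the $m$ variables belonging to the constant $q$. Drop the constant term of the cost, and tilt by 1.

*Step 2.3.* Let $e$ be the variable of the constant 0 at level $m$. Put $e$ first, and order the other variables by increasing level and, within a level, as listed. Weight the $k$th variable by $K^{-k}$, where $K$ is large for the tilted program. There are now at most $2mq\le n$ columns. Make up the number to $n$ with zero columns having top entry 1.

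*Step 3.1.* Let $L=(A,b,c)$, and let $(\bar A,\bar b,\bar c)$ be the cube (3), so that $\phi=\bar c\zeta$. Form the program

$$y=(1-\phi)b-Az,\qquad \eta=(1-\phi)\bar b-\bar A\zeta,\qquad \text{cost}=cz+\tau\phi. \tag{7}$$

*Step 3.2.* Let $K$ be large for (7). Weight $\zeta_r$ by $K^2$, and the other variables of the cube by $K$. This is $L^*$.

*Remark 1.* Theorem 1 also limits what Phase 0 can do. Put its program in mixed form by declaring the column variables unrestricted and restoring their nonnegativity as additional rows. Phase 0 can then leave any representation of the original program. For $t<2^r$, exactly $t+1$ of these outcomes permit termination within $t$ further pivots.

*Remark 2.* Remark 1 of [11] suggests reusing an old resolvent representation after a change of margins. In the program of Theorem 1, pivot in row $s_1$ and column $u_1$. The result is the transpose of $S_1$, so its top margin is nonnegative. Since $A'>0$, it would be resolvent if the constant $c_1$ in (5) were replaced by $-c_1$. With the true constant it is infeasible. Thus changing one marginal coefficient can cost $2^r$ pivots with every auxiliary column, although the new solution is one pivot away.

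*Remark 3.* Lemma 1 examines only the last pivot. It also covers the textbook Phase 1 on a nondegenerate program, in which a positive combination of several artificial variables is minimized by Dantzig's rule and each is discarded as it leaves. A feasible vector then needs all $m$ rows, so just one artificial variable remains before the last pivot. The lower bounds therefore hold for that method too.

*Remark 4.* The pivots that we count are made in Phase 2. Phase 1 itself cannot be made long for every infeasible start and every auxiliary column. To see this, take the tableau before the last pivot of a successful Phase 1 with more than two pivots. The variable that has just left has a positive entry in the auxiliary row. Pivoting on that entry gives an infeasible representation, together with an auxiliary column for which Phase 1 needs only two pivots. Our theorems say nothing about pure systems of inequalities, where $c=0$.

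**4. Justification of the constructions.** Each program considered below has a solution. A terminating run from an infeasible start therefore completes Phase 1 at a feasible representation, and every terminating run ends at a resolvent one.

*Proof of Theorem 4.* For each feasible vector of $L$, equation (4) assigns a positive value to $y_0+W$, since $g\ge0$. It follows that $L_1$ is regular. Its feasible representations are the pairs $(S,h)$, where $S$ is feasible for $L$ and the additional row variable is $y_0$ if $h=0$, or $w_h$ if $h=1,2,3$. By Lemma 2, the same list serves for $L_2$ and $L_3$.

Lemma 2 also gives $\mu KW<1$ on the feasible set of $L_3$. Hence $2W<1/K$, which is less than every entry of $c'$. Since $A'>0$, all the variables $s$ in (5) are positive whenever $z'$ is feasible and $u\ge0$. So $\hat L$ is nondegenerate. Its feasible representations are again the $(S,h)$, with all of $s$ added as row variables and all of $u$ as column variables.

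In each of them the top entries of $u$ are those of $b'$, which are positive. The other top entries are as in $L_3$. Phase 2 is thus the same in $\hat L$ as in $L_3$. Put $\hat S=(S,0)$.

In the representation $(S,0)$ of $L_1$, each $w_h$ has top entry 1, and the other top entries are those of $S$. Tilting multiplies them all by one positive number, and weighting leaves the entries of the $w_h$ positive. This proves (a).

Next, $\hat S$ is barred. In the representation $(S,0)$ of $L_1$, the column of each $w_h$ has 1 in row $y_0$ and 0 elsewhere. By Lemma 2 it is strictly positive in $L_2$. By the choice of $K$, all its entries exceed 1 in $L_3$. It remains to treat the rows (5).

- For $j\le n$, row $s_j$ has entry 2 in column $w_1$.
- Row $s_{n+h}$ has entry $2+2\Sigma$ in column $w_{h+1}$, where $\Sigma$ is the sum of that column's entries in those rows which express a variable $z_j$. Since $\Sigma\ge0$, this entry is at least 2.

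By Lemma 1, Phase 1 can end only at some $(S,h)$ with $h\ge1$.

Finally, consider Phase 2 from such an $(S,h)$. By (4), the cost in $L_1$ equals $\beta+g-y_0$. Its top margin therefore consists of $-1$ for $y_0$, zero for the other two variables $w$, and the coefficients of $g$ in terms of the column variables of $S$.

If $S\ne T$, then $g$ is positive at the basic vector of $S$, by nondegeneracy, and zero at that of $T$. So one of these coefficients is negative. Step 1.3 divides the top entry of $y_0$ by $K$, and Dantzig's rule then chooses a variable of $L$. The pivot leads to some $(S',h)$ with a smaller value of $g$. After finitely many pivots the run reaches $(T,h)$. There every coefficient of $g$ is 1, so $y_0$ is chosen and the next representation is $\hat T$. This proves (b). ∎

*Proof of Theorem 1.* Apply Theorem 4 to the cube, with $T=Q_{2^r-1}$, and put $S_t=\hat Q_t$. Lemma 3 gives $p(S_t)=t$. A terminating run from any other representation makes at least one pivot to reach $\hat T$, and $2^r-1$ pivots afterwards. One may take $\beta=5^r$, and then $\mu$ and $K$ need only polynomially many digits.

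For the count mentioned after the theorem, note that the equations of $\hat L$ are block triangular. Any representation of $L_3$ can be combined with any representation of its transpose, and this gives at least $(4\cdot2^r)^2$ representations. ∎

*Proof of Theorem 2.* If the variables of level $i-1$ are nonnegative with sum at most $R^{i-2}$, then (6) assigns to level $i$ a sum that is positive and at most $R^{i-1}$. Hence the program of Step 2.1 is nondegenerate with a bounded feasible set. Its feasible representations are the choices of one function $\ell_i$ at each level.

For such a choice, put $\xi_{m+1}=0$ and $\xi_i=\ell_i(\xi_{i+1})$. Adding $\xi_i$ times the $i$th equation to the cost, for each $i$, shows that the top entry of $y_{i\ell}$ is

$$\xi_i-\ell(\xi_{i+1}). \tag{8}$$

Call $y_{i\ell}$ *eligible* when (8) is negative. A pivot in its column replaces $\ell_i$ by $\ell$. When every $\ell_i$ is the constant $q$, all top entries are positive, because $\rho_d(q)\le0$. So the program tilted in Step 2.2 is regular, and Lemma 2 applies.

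After Step 2.3, Dantzig's rule takes the first eligible variable in the given order. The variable $e$ is never eligible, and the added zero columns play no part.

If $e$ is a column variable of a feasible representation, its top entry (8) is positive. Before the tilt, its column is 1 at level $m$ and 0 elsewhere. The tilt makes that column positive, and the weights multiply each of its inner entries by at least $K$. The representation is therefore barred. Thus Phase 1 can end only with $\xi_m=0$.

We next prove the following statement by induction on $i$.

(∗) *If a feasible representation has $\xi_i=d\in\{0,\dots,q-1\}$, then Phase 2 makes at least $(q-d)q^{i-1}$ pivots before it stops or pivots at a level above $i$.*

While $\xi_i=d$, the first eligible variable of level $i$ is that of the constant $d+1$. Pivots at lower levels leave $\xi_i$ unchanged. Hence $\xi_i$ takes the values $d,d+1,\dots,q$ in turn before the run stops or pivots at a higher level. This settles $i=1$.

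Let $i>1$. When $\xi_i$ is about to pass from $d$ to $d+1$, no variable of level $i-1$ is eligible. So $\ell_{i-1}$ has the greatest value at $d$ among the listed functions. Now

$$\rho_d(d)>q,\qquad \rho_{d+j}(d)=(j+1)3^{-j}\rho_d(d)<\rho_d(d)\quad(j\ne0).$$

Therefore $\ell_{i-1}=\rho_d$, and after the pivot $\xi_{i-1}=\rho_d(d+1)=0$. By induction, at least $q^{i-1}$ pivots at lower levels follow. This happens after each of the $q-d$ increments, which proves (∗).

Taking $i=m$ and $d=0$, we get $p(S)\ge q^m$ for each feasible $S$ with $\xi_m=0$, and hence for each infeasible $S$.

For the last assertion, let $q^{i-1}\le t<q^i$ with $1\le i\le m$, and suppose $p(S)\le t$. Then $S$ is feasible. Let $k$ be the highest level, if any, at which $\ell_k$ is not the constant $q$.

- If $\ell_k$ is a constant $d$, then $p(S)\ge(q-d)q^{k-1}$ by (∗).
- Otherwise $\xi_k=\rho_d(q)\le0$ for some $d$. The first pivot at level $k$ or above brings in the constant 1 at level $k$, so $p(S)\ge(q-1)q^{k-1}$.

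As $q\ge2$, it follows that $k\le i$. Put $\kappa=t/q^{i-1}\ge1$. At most $1+\kappa$ constants are possible for $\ell_i$, and the $q$ functions $\rho_d$ are possible only if $q\le1+\kappa$. This leaves at most $4\kappa$ choices at level $i$, and $2q$ at each lower level. The total is at most $4\kappa(2q)^{i-1}=2^{i+1}t\le 2^{m+1}t$. ∎

*Proof of Theorem 3.* The equations for $\eta$ in (7) are those of the cube tilted by 1. By Lemma 2, a feasible vector has $1-\phi>0$, and then $(y,z)/(1-\phi)$ is feasible for $L$. Counting positive components shows that (7) is nondegenerate. Its feasible representations are the pairs $(S,Q_t)$ with $S$ feasible for $L$. If $S$ is given by (1), then

$$y_k=(1-\phi)a_{k0}-\sum_j a_{kj}y_j,\qquad \text{cost}=v+(\tau-v)\phi+\sum_j a_{0j}y_j, \tag{9}$$

where $\phi$ is expressed as in the representation $Q_t$ of the tilted cube. Since the minimum cost of $L$ is less than $\tau$, the pair is resolvent exactly when $S$ is resolvent and $t=0$.

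Suppose $t<2^{r-1}$. The column of $\zeta_r$ is positive in the rows of the cube by Lemmas 2 and 3(c), and in the other rows by (9). Step 3.2 multiplies each of these entries by at least $K$, so $(S,Q_t)$ is barred. Phase 1 therefore ends with $t\ge2^{r-1}$.

In Phase 2, a pivot in a column of $L$ lowers $v$ and preserves $t$. A pivot in a column of the cube preserves $S$. By (9) there are three cases.

- While $v>\tau$, the cube supplies a negative top entry unless $t=2^r-1$. The weights give such an entry precedence over the columns of $L$. So $v$ can change only when $t=2^r-1$.
- While $v=\tau$, no column of the cube is chosen.
- While $v<\tau$, the variable $\zeta_r$ is never chosen, and the other variables of the cube have equal weights. Each pivot in the cube lowers $t$ by exactly 1.

The run ends with $v<\tau$ and $t=0$. If Phase 2 begins with $v>\tau$, it therefore makes at least $2^r-1$ pivots. If it begins at $(S,Q_t)$ with $v\le\tau$, it makes at least $t$. A run with fewer than $2^{r-1}$ pivots thus has no Phase 1, and starts with $v\le\tau$. ∎

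**5. Example.** The case $r=1$ of Theorem 1 is too small to be slow, but it shows the detour that the construction imposes. Here $L$ is $y_1=1-z$ with cost $z$, and $g=1-z$. Smaller constants than those of §3 suffice: $\beta=2$, $\mu=1$, weight 3 for the $w_h$ and weight $\tfrac12$ for $y_0$. The resolvent representation $S_0$ is shown in Fig. 1.

| | 1 | $-z$ | $-w_1$ | $-w_2$ | $-w_3$ | $-u_1$ | $-u_0$ |
|---|---|---|---|---|---|---|---|
| $-f=$ | 0 | 1 | 3 | 3 | 3 | 1 | 6 |
| $s_1=$ | 1 | 0 | 2 | 2 | 2 | (−2) | −10 |
| $s_2=$ | 3 | −2 | 0 | 2 | −2 | −3 | −24 |
| $s_3=$ | 3 | −2 | −2 | 0 | 2 | −3 | −24 |
| $s_4=$ | 3 | −2 | 2 | −2 | 0 | −3 | −24 |
| $y_1=$ | 1 | 2 | 3 | 3 | 3 | 0 | 0 |
| $y_0=$ | 6 | 10 | 24 | 24 | 24 | 0 | 0 |

FIG. 1

Start from the representation obtained by pivoting on the entry in parentheses, as in Remark 2. Only the row of $u_1$ has a negative margin. With the auxiliary column of [11, Step 1.1], the first pivot gives

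$$y_*=-\tfrac12+W+\tfrac12s_1-5u_0-u_1 .$$

The column of $s_1$ would lead straight back to Fig. 1, but Dantzig's rule takes one of the $w_h$, say $w_1$. It replaces $y_0$. Then $s_1$ enters and Phase 1 ends. Phase 2 passes through the representations in Fig. 2, where the row variables $s$ and the cost terms $u_1+6u_0$ are omitted.

| representation | row variables | cost |
|---|---|---|
| $(Q_0,1)$ | $y_1,\ w_1$ | $\tfrac34-\tfrac14z-\tfrac18y_0$ |
| $(Q_1,1)$ | $z,\ w_1$ | $\tfrac23+\tfrac13y_1-\tfrac16y_0$ |
| $S_1$ | $z,\ y_0$ | $\tfrac12-\tfrac12y_1+\tfrac32W$ |
| $S_0$ | $y_1,\ y_0$ | $z+3W$ |

FIG. 2

The run takes six pivots where one would have sufficed. For general $r$, the last two lines of Fig. 2 become the $2^r$ representations $S_{2^r-1},\dots,S_0$.
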